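# UNIQUENESS OF M-ESTIMATORS OF LOCATION AND SCATTER WITHOUT SYMMETRY IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

Let $P$ be a distribution in $R^m$. Maronna proved that his simultaneous equations for location and scatter have a unique solution when $P$ is symmetric, and conjectured that symmetry can be dropped under monotonicity conditions on the weights. We prove this for all such weights and every log-concave $P$, provided that $m$ exceeds an absolute constant. Heavy-tailed and multimodal laws are covered under moment and small-ball conditions.

Sharper results are obtained for Huber's Proposal 2, with $K$ the supremum of its scatter score. If $P$ is log-concave, $m$ is large and $K\ge m+2$, then the solution is unique at every $(1-\varepsilon)P+\varepsilon Q$ with $\varepsilon\le 1/(K+1+C/m)$, where $C$ is an absolute constant. For normal $P$, uniqueness fails for some $Q$ at $\varepsilon=1/(K+1)$. If $m+C\le K\le 2m$, a log-concave sample of size $n\ge Cm$ has a unique solution with probability at least $1-2/m$.

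*Key words and phrases.* Robust estimation, M-estimators, scatter matrix, uniqueness, gross errors, log-concavity.

**1. Introduction.** The M-functionals of Maronna (1976) assign to a distribution $P$ in $R^m$ a vector $t$ and a positive definite matrix $V$ such that

$$E_P\,u_1(d)(x-t)=0,\qquad E_P\,u_2(d^2)(x-t)(x-t)'=V, \tag{1.1}$$

where $d^2=(x-t)'V^{-1}(x-t)$. The estimators correspond to empirical $P$. Maronna's theorems on consistency and asymptotic normality assume that the solution is unique. He established uniqueness for symmetric $P$, and also for $m=1$ under a set (F) of conditions on the weights, which Proposal 2 of Huber (1964) satisfies. He conjectured that (F) suffices for $m>1$. The question matters because neither gross errors nor sampling preserve symmetry.

Kent and Tyler (1991) proved uniqueness for the Student likelihood weights with at least one degree of freedom, by passing to a scatter problem in $R^{m+1}$. Dudley, Sidenko and Wang (2009) extended this from samples to general laws; see also Dümbgen, Pauly and Schweizer (2015). That reduction depends on the particular weights. Tatsuoka and Tyler (2000) treated related functionals at laws which are not elliptical but are still symmetric. The high-dimensional results of Couillet, Pascal and Silverstein (2015), Franks and Moitra (2020) and Romanov, Kur and Nadler (2023) concern scatter with a given center. For Proposal 2 with $m>1$, we know of no published uniqueness theorem without symmetry.

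We show that the conjecture holds for large $m$ under a condition (G) on $P$, which all log-concave laws satisfy. The proof uses a spectral gap for the scatter equation. Once the gap is known, a change of location acts back on itself, through the scatter matrix, with a factor of order $m^{-1/2}$. The homogeneous coordinates used below come from Kent and Tyler. The role of a spectral gap is borrowed from Franks and Moitra, and the use of small-ball probabilities for lower bounds from Koltchinskii and Mendelson (2015).

Section 2 lists the assumptions, Section 3 reduces uniqueness to a local property, and Section 4 gives the necessary estimates. Section 5 proves uniqueness, and deduces consistency and asymptotic normality without symmetry. The remaining sections concern Proposal 2. Section 6 proves uniqueness in gross-error neighborhoods for large $m$. Section 7 shows that their radius is nearly the best possible, and hence that some restriction on $P$ is needed. Section 8 treats samples. The constants are not computed, so for small $m$ our only uniqueness result is Theorem 3, which requires log-concave $P$ and $K\ge 6m$.

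**2. Notation and general assumptions.** Throughout, $m\ge2$. Given $(t,V)$, choose $S$ with $V=SS'$ and put
$$y=S^{-1}(x-t),\qquad r=|y|,\qquad e=y/r,$$
where $e$ is any unit vector if $r=0$. Let $\psi_i(s)=su_i(s)$, $K=\sup\psi_2$, $\varphi_1=\psi_1(r)$ and $\varphi_2=\psi_2(r^2)$. Then (1.1) reads

$$E\varphi_1e=0,\qquad E\varphi_2ee'=I. \tag{2.1}$$

We always assume Maronna's conditions (A)–(D), together with (F\*):

(A) $u_1,u_2$ are continuous, nonnegative and nonincreasing on $[0,\infty)$.

(B) $\psi_1,\psi_2$ are bounded.

(C) $\psi_2$ is nondecreasing, and strictly increasing where $\psi_2<K$.

(D) $\psi_2(s_0^2)>m$ and $u_1(s_0)>0$ for some $s_0$.

(F\*) $\psi_1(s)$ and $\psi_2(s^2)/\psi_1(s)$ are nondecreasing for $s>0$.

Maronna's (F) makes $\psi_1$ nondecreasing and $\psi_2(s^2)$ a convex function of $\psi_1(s)$, so it implies (F\*). Our assumptions give $u_i>0$ and

$$\min(1,s/a)\le\psi_i(s)/\psi_i(a)\le\max(1,s/a)\qquad(s,a>0). \tag{2.2}$$

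After multiplying $V$ by a constant, Proposal 2 is the case $\psi_1(s)=\min(s,1)$, $\psi_2(s)=K\min(s,1)$. With $w=\min(1,1/r)$ and $p=wy$, its equations are

$$Ep=0,\qquad Epp'=I/K. \tag{2.3}$$

If it is calibrated at the normal law with a fixed proportion of Winsorized points, then $K-m$ is of order $m^{1/2}$.

Two conditions on distributions will be used. The first is that of Kent and Tyler (1991).

(E\*) $P(H)<1-\ell/K$ for every affine subspace $H$ of codimension $\ell$, $1\le\ell\le m$.

The second involves a constant $L\ge2$.

(G) $P$ has an almost everywhere continuous density. Up to a nonsingular affine map, $P$ is the law of $z/z_0$, where $z_0>0$ and $\zeta=(z,z_0)\in R^{m+1}$ satisfies $E\zeta\zeta'=I$. For all unit vectors $a$ and all orthogonal projections $\Pi$ of rank 10:

- (G1) $E(a'\zeta)^8\le L$ and $E|\Pi\zeta|^{-8}\le L$;
- (G2) $P(|a'\zeta|\le s)\le Ls^{1/2}$ for $s>0$;
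- (G3) either $K\le Lm$ or $Ez_0^{-4}\le L$.

The normalization $E\zeta\zeta'=I$ can be reached by the Gram–Schmidt process started at $z_0$, which changes $x$ affinely. The letters $c,C$ denote positive constants depending only on $L$, whose values may change from line to line.

EXAMPLES. If $\zeta$ is log-concave, then (G1) and (G2) hold with an absolute $L$. The eighth moment is bounded by the inequality of Borell (1974). For the rest, recall that a log-concave density with mean zero and identity covariance is bounded by a constant depending only on the dimension, and by 1 on the line (Lovász and Vempala, 2007, Section 5). The range of $\Pi$ contains a 9-dimensional subspace orthogonal to $E\zeta$. The projection of $\zeta$ on it has such a density, which bounds $E|\Pi\zeta|^{-8}$. Finally, for $s\le1/8$ we have $P(|a'\zeta|\le s)\le4s^{2/3}$. This follows from the density bound if the standard deviation of $a'\zeta$ is at least $s^{1/3}$, and from Chebyshev's inequality otherwise. We obtain the following cases.

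(i) Every log-concave density satisfies (G) with an absolute $L$, whatever the weights. Take $z_0=1$.

(ii) If $K\le2m$, the same is true of every density $g^{-(m+1)}$ with $g$ convex, the value $+\infty$ being allowed. Give $\zeta$ the density proportional to $\exp\{-z_0g(z/z_0)\}$ on $z_0>0$. This class contains asymmetric laws with Cauchy tails.

(iii) Condition (G) is preserved by finite mixtures of laws of $\zeta$ satisfying the same alternative in (G3). Thus $P$ may be multimodal. We take $L$ large enough that $z_0=1$, with $z$ standard normal, is admissible.

**3. The number of solutions.** We begin with a compactness property.

LEMMA 1. *Let $P_j\to P$ weakly, where $P$ satisfies* (E\*), *and let $(t_j,V_j)$ be a solution for $P_j$. Then a subsequence converges to a solution for $P$.*

PROOF. Put $\tilde x=(x,1)$. By the singular value decomposition, $S_j$ can be chosen so that $y$ has coordinates $y_i=\sigma_{ij}a_{ij}'\tilde x$, with $a_{1j},\dots,a_{mj}$ orthonormal and $\sigma_{1j}\ge\dots\ge\sigma_{mj}>0$. Along a subsequence, $a_{ij}\to a_i$ and $\sigma_{ij}\to\sigma_i\in[0,\infty]$. Take random vectors $x_j\to x$ almost surely, with laws $P_j$ and $P$.

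Suppose that exactly $\ell\ge1$ of the $\sigma_i$ are infinite. The set $H=\{x:a_i'\tilde x=0,\ i\le\ell\}$ is empty or has codimension $\ell$. When $x\notin H$, the sum $\sum_{i\le\ell}y_i^2$ tends to infinity and the other coordinates stay bounded. Hence $\varphi_2\sum_{i\le\ell}e_i^2\to K$. Fatou's lemma and (2.1) give $\ell\ge K(1-P(H))$, contrary to (E\*) and $K>m$.

Thus the affine maps converge to some $y=M_0x+b_0$, which satisfies (2.1) under $P$ by bounded convergence. If $v'M_0=0$, the first equation gives $v'b_0=0$, and then the second gives $v=0$. So $M_0$ is nonsingular, and the lemma follows.

Let $h(y)=(\varphi_1e,\ \varphi_2ee'-I)$. At a given solution define
$$\Psi(A,b)=Eh(y+Ay+b),$$
where $A$ is symmetric and $b\in R^m$. Pairs $(A,b)$ near zero are local coordinates for $(t,V)$. By (2.2) and (B), $h$ is Lipschitz and its derivative is $O(1/(1+r))$. Therefore $h(y+Ay+b)$ is Lipschitz in $(A,b)$ near zero, uniformly in $y$. Call the solution *regular* if, near zero, $\Psi$ is one-to-one with a Lipschitz inverse.

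LEMMA 2. *Let $P_s$, $0\le s\le1$, be continuous in total variation. Suppose that each $P_s$ satisfies* (E\*) *and has only regular solutions. Then the number of solutions is finite and does not depend on $s$.*

PROOF. Fix $s_0$. Its solutions are isolated, so by Lemma 1 they are finite in number. Surround them by small disjoint closed balls. By Lemma 1 again, these balls contain all solutions for $s$ near $s_0$.

By invariance of domain, the image of each ball under $\Psi_{s_0}$ contains a neighborhood of zero. The supremum and the Lipschitz constant of $\Psi_{s_0}-\Psi_s$ tend to zero as $s\to s_0$. So for $s$ near $s_0$, the map $\Psi_{s_0}^{-1}\circ(\Psi_{s_0}-\Psi_s)$ is a contraction of the ball into itself. Its only fixed point is the only zero of $\Psi_s$ in the ball. The number of solutions is thus locally constant, which proves the lemma.

Our paths will end at a normal law. There the number of solutions is one, by Theorems 1 and 3(ii) of Maronna (1976).

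**4. Bounds at a solution.** Let $P$ satisfy (G), let $Q$ be arbitrary, and consider any solution for
$$P^*=(1-\varepsilon)P+\varepsilon Q,\qquad \varepsilon K\le1.$$
We write $E$ for expectation under $P$, and $E^*$ under $P^*$. Under $P$ we have $y=M\zeta/z_0$, where $M$ is $m\times(m+1)$ of rank $m$. For unit $v\in R^m$ put
$$\rho^2=\operatorname{tr}MM',\qquad \pi_v=|M'v|^2/\rho^2 .$$

LEMMA 3. *If $m\ge C$, then for all unit $v$:*

(i) $cm\le\psi_2(\rho^2)\le Cm$ *and* $P(c\rho\le r\le C\rho)\ge1/2$.

(ii) $\pi_v\le C/m$ *and* $E\varphi_2(v'e)^2\ge cm\pi_v$.

(iii) $E\rho^2/r^2\le C$, $\ E(1+\rho^2/r^2)(v'e)^2\le C\pi_v$, *and* $E\varphi_2(v'e)^2\le Cm\pi_v$.

(iv) *For every symmetric $A$ there is $B=A-\lambda I$ such that*
$$E\varphi_2|Be|^2\le C\,E\varphi_2|Ae-(e'Ae)e|^2 .$$

PROOF. Equation (2.1) for $P^*$ gives $E\varphi_2ee'\le2I$ and $E\varphi_2\ge m-1$. Put $\zeta_v=v'M\zeta/|M'v|$ and $Y=|M\zeta|/\rho$. If $i$ indexes any orthonormal basis of $R^m$, then

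$$r=\rho Y/z_0,\qquad (v'e)^2=\pi_v\zeta_v^2/Y^2,\qquad Y^2=\sum_i\pi_i\zeta_i^2,\qquad\sum_i\pi_i=1. \tag{4.1}$$

When $Y\le s/\sqrt2$, the indices with $|\zeta_i|\le s$ have total weight at least $1/2$. By Markov's inequality,

$$P(Y\le s/\sqrt2)\le2\sup_vP(|\zeta_v|\le s). \tag{4.2}$$

(i) Fix $s_1$ such that $P(|a'\zeta|\le s_1)\le1/(32L)$ for all unit $a$. By (4.2) and Chebyshev's inequality, there is an event $\Omega$ of probability at least $1-1/(4L)$ on which $Y$ and $z_0$ lie between $c$ and $C$. On $\Omega$ the same holds for $r/\rho$, and by (2.2) for $\varphi_2/\psi_2(\rho^2)$. Hence $\psi_2(\rho^2)\le CE\varphi_2\le Cm$.

For the reverse inequality, if $K\le Lm$ then $m-1\le C\psi_2(\rho^2)+m/4$. If instead $Ez_0^{-4}\le L$, then $m-1\le\psi_2(\rho^2)E(1+Y^2/z_0^2)\le C\psi_2(\rho^2)$.

(ii) For unit $v,v^*$, the event $\Omega\cap\{|\zeta_v|>s_1,\ |\zeta_{v^*}|>s_1\}$ has probability at least $1/2$. Therefore

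$$E\varphi_2(v'e)^2\ge cm\pi_v,\qquad E\varphi_2(v'e)^2(v^{*\prime}e)^2\ge cm\pi_v\pi_{v^*}. \tag{4.3}$$

The first expectation is at most 2, so $\pi_v\le C/m$.

(iii) For large $m$, the matrix $M'M/\rho^2$ has trace one and eigenvalues at most $1/10$. It is therefore an average of matrices $\Pi/10$ with $\Pi$ a projection of rank 10. Jensen's inequality and (G1) give $EY^{-8}\le10^4L$.

The first two bounds now follow from (4.1) and Hölder's inequality. For instance,
$$E(\rho/r)^2(v'e)^2=\pi_vEz_0^2\zeta_v^2Y^{-4}\le C\pi_v .$$
The third follows at once if $K\le Lm$. Otherwise use $\varphi_2\le Cm(1+Y^2/z_0^2)$ and $E\zeta_v^2z_0^{-2}\le C$.

(iv) Work in a basis of eigenvectors of $A$, with eigenvalues $a_i$, and take $\lambda=\sum\pi_ia_i$. Since $|Ae-(e'Ae)e|^2=\sum_{i<j}(a_i-a_j)^2e_i^2e_j^2$, (4.3) gives
$$E\varphi_2|Ae-(e'Ae)e|^2\ge cm\sum_{i<j}(a_i-a_j)^2\pi_i\pi_j=cm\sum_i\pi_i(a_i-\lambda)^2 .$$
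By the last bound in (iii), this is at least $cE\varphi_2|Be|^2$. The proof is complete.

For use in Section 8, note what was needed when $K\le Lm$. Parts (i), (ii) and (4.3) use only $E\zeta\zeta'\le CI$ and the bound defining $s_1$. Part (iv) uses, in addition, only $E(v'e)^2\le C\pi_v$.

**5. Uniqueness.**

THEOREM 1. *There is $m_0=m_0(L)$ with the following property. If $m\ge m_0$, the weights satisfy* (A)–(D) *and* (F\*), *and $P$ satisfies* (G), *then* (1.1) *has exactly one solution, and it is regular. For log-concave $P$, the constant $m_0$ is absolute.*

PROOF. We first show that every solution is regular. Since $P$ has a density, $\Psi$ may be differentiated under the expectation. Its derivative is continuous, because the law of $y+Ay+b$ is continuous in total variation. So it suffices to show that the derivative $J$ at zero has a trivial kernel.

Define almost everywhere
$$\eta_1=-ru_1'(r)/u_1(r),\qquad \eta_2=-r^2u_2'(r^2)/u_2(r^2).$$
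By (A), (C) and (F\*), both lie in $[0,1]$, and $1-\eta_1\le2(1-\eta_2)$.

Let $J(A,b)=0$, and put $q=e'Ae$ and $D=I-\eta_2ee'$. Take the inner product of the first component of this equation with $b$, and of the second with $A$. Using $Eu_1(r)y=0$, we obtain

$$|b|^2Eu_1(r)=E\eta_1\varphi_1q\,e'b+E\eta_1u_1(r)(e'b)^2, \tag{5.1}$$

$$E\varphi_2(Ae)'D(Ae+b/r)=0. \tag{5.2}$$

Let
$$\Gamma=E\varphi_2(Ae)'DAe=E\varphi_2\{|Ae-qe|^2+(1-\eta_2)q^2\}.$$
Since $0\le D\le I$, (5.2) and the Cauchy–Schwarz inequality give $\Gamma\le|b|^2E\varphi_2/r^2$. By (2.2) and Lemma 3,

$$\Gamma\le Cm|b|^2/\rho^2. \tag{5.3}$$

Take $\lambda$ and $B$ from Lemma 3(iv), and put $g=\eta_1q-\lambda=e'Be-(1-\eta_1)q$. Since $(1-\eta_1)^2\le2(1-\eta_2)$, we have $E\varphi_2g^2\le C\Gamma$. As $E\varphi_1e=0$, the first term on the right of (5.1) equals $E\varphi_1g\,e'b$.

To estimate it, use (F\*) for $r\ge\rho$ and (2.2) for $r<\rho$. They give
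$$\frac{\varphi_1^2}{\varphi_2}\le\frac{\psi_1(\rho)^2}{\psi_2(\rho^2)^2}\,\varphi_2+\frac{\psi_1(\rho)^2}{\psi_2(\rho^2)}\,\frac{\rho^2}{r^2}.$$
By Lemma 3, $E(\varphi_1^2/\varphi_2)(e'b)^2\le C\psi_1(\rho)^2|b|^2/m^2$. Together with (5.3), this yields
$$|E\varphi_1g\,e'b|\le Cu_1(\rho)|b|^2m^{-1/2}.$$

Since $u_1(r)\le u_1(\rho)\max(1,\rho/r)$, the last term of (5.1) is at most $Cu_1(\rho)|b|^2/m$. On the other hand, $Eu_1(r)\ge cu_1(\rho)$ by Lemma 3(i) and (2.2). For large $m$, (5.1) therefore forces $b=0$.

Now $\Gamma=0$, so $B=0$ and $\lambda^2Er^2\psi_2'(r^2)=0$. Because $E\varphi_2=m<K$, the open set $\{\varphi_2<K\}$ has positive probability. It therefore contains a ball on which the density is bounded away from zero. On the corresponding range of $r^2$, the function $\psi_2$ is absolutely continuous and strictly increasing. Hence $Er^2\psi_2'(r^2)>0$, and $A=0$. This proves regularity.

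Finally, in the coordinates of (G), consider $(1-s)P+sN$ with $N$ standard normal. These laws satisfy (G) by Example (iii), and (E\*) because they have densities. Lemma 2 completes the proof.

COROLLARY. *Under the hypotheses of Theorem* 1, *with $m$ fixed, the equations for an independent sample of size $n$ almost surely have solutions for all large $n$. Any measurable choice of them converges almost surely to the solution for $P$. In the coordinates $(A,b)$, its error multiplied by $n^{1/2}$ is asymptotically normal with mean zero and covariance $J^{-1}\operatorname{Cov}(h)(J^{-1})'$.*

PROOF. Almost surely, no hyperplane has empirical mass above $m/n$. So solutions exist for large $n$ by Theorem 2 of Maronna (1976), and they converge by Lemma 1. The function $h(y+Ay+b)$ is bounded and uniformly Lipschitz near zero, and $J$ is nonsingular. These are the remaining hypotheses of Theorem 5.21 of van der Vaart (1998), which gives the last assertion.

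**6. Gross errors.** From now on the weights are those of Proposal 2. Maronna bounded the breakdown point by $1/K$. For $m=1$, in the range $K\ge2$, its value is $1/(K+1)$ (Huber, 1981, Chapter 6). We shall prove uniqueness almost up to the latter level.

Consider a solution for $P^*=(1-\varepsilon)P+\varepsilon Q$, and put
$$\nu=1/\varepsilon-K,\qquad\kappa=E^*w^2/(E^*w)^2,$$
with $\nu=\infty$ if $\varepsilon=0$. Taking the trace in (2.3) gives

$$P^*(r<1)\ge1-m/K. \tag{6.1}$$

Let $\theta$ be an upper bound for $E(v'e)^2$ over unit $v$. Let $\gamma\in(0,1]$ be such that for every symmetric $A$, some $B=A-\lambda I$ satisfies
$$E(e'Bp)^2\le(1-\gamma)E|Bp|^2 .$$
The next lemma does not assume (G).

LEMMA 4. *Suppose that $P^*$ satisfies* (E\*), *that $P$ is not concentrated on a hyperplane, and that $\nu\ge1$. Then the solution is regular if*

$$\frac1\kappa>\varepsilon+\theta+\frac1\gamma\Big(\nu^{-1/2}+\{(1-\gamma)\theta\}^{1/2}\Big)^2. \tag{6.2}$$

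PROOF. Suppose that it is not regular. Then there are pairs $(A_j,b_j)\ne(\bar A_j,\bar b_j)$ tending to zero, at distance $\delta_j$, whose values of $\Psi$ differ by $o(\delta_j)$. We may assume that their difference divided by $\delta_j$ tends to some $(A,b)\ne0$. Let $r_j,p_j$ and $\bar r_j,\bar p_j$ be the corresponding values of $r,p$. Write
$$\max(1,r_j)-\max(1,\bar r_j)=\eta_j(r_j-\bar r_j),$$
where $0\le\eta_j\le1$, and $\eta_j=0$ if both radii are below 1. Since $p=y/\max(1,r)$, we have, pointwise and boundedly,
$$(p_j-\bar p_j)/\delta_j=(I-\eta_jpp')(Ap+wb)+o(1).$$

A subsequence of $\eta_j$ converges weakly in $L^2(P^*)$ to a function $\eta$ with values in $[0,1]$ which vanishes for $r<1$. Put $D=I-\eta pp'$, so that $I-ee'\le D\le I$. Define the semidefinite form $\langle U,W\rangle=E^*U'DW$. In the limit, $X=D(Ap+wb)$ satisfies $E^*X=0$ and $E^*(Xp'+pX')=0$. Consequently

$$\langle Ap+wb,\ Ap+b_0\rangle=0\qquad\text{for every }b_0\in R^m. \tag{6.3}$$

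Let $B=A-\lambda I$ be as in the definition of $\gamma$. If $b=0$, then $\langle Ap,Ap\rangle=0$. It follows that $\gamma E|Bp|^2=0$, so that $A=\lambda I$, and then that $\lambda^2E^*r^2I(r<1)=0$. By (6.1) and (E\*), $P^*(0<r<1)>0$. Thus $A=0$, a contradiction.

So $b\ne0$. Take $b_0=\bar wb$ with $\bar w=E^*w^2/E^*w$, and let $U=Ap+b_0$. By (6.3), $\langle U,U\rangle=\langle(\bar w-w)b,U\rangle$. The Cauchy–Schwarz inequality gives

$$\langle U,U\rangle\le|b|^2E^*(\bar w-w)^2=(1-1/\kappa)|b_0|^2. \tag{6.4}$$

We now bound the left member from below. Since $|p|\le1$, (2.3) gives, for unit $v$,
$$(1-\varepsilon)|Ev'p|\le\varepsilon,\qquad(1-\varepsilon)E(v'p)^2\ge1/K-\varepsilon .$$
As $\varepsilon K\le1-\varepsilon$, these imply $(Ev'p)^2\le E(v'p)^2/\nu$. Putting $\sigma^2=E|Bp|^2$, we obtain $|Eb_0'Bp|\le|b_0|\sigma\nu^{-1/2}$.

Let $\tau=\nu^{-1/2}+\{(1-\gamma)\theta\}^{1/2}$. The vectors $U$ and $Bp+b_0$ have the same component orthogonal to $e$. Hence
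$$\begin{aligned}\frac{\langle U,U\rangle}{1-\varepsilon}&\ge E|Bp+b_0|^2-E(e'Bp+e'b_0)^2\\&\ge\gamma\sigma^2-2\tau\sigma|b_0|+(1-\theta)|b_0|^2\ \ge\ (1-\theta-\tau^2/\gamma)|b_0|^2 .\end{aligned}$$
With (6.4) this gives $1/\kappa\le\varepsilon+\theta+\tau^2/\gamma$, contrary to (6.2). The lemma is proved.

For log-concave laws we shall use the Kannan–Lovász–Simonovits inequality, in the form proved by Bizeul, Klartag and Lehec (2026, Theorem 1.1). It states that if $y$ is log-concave and $f$ is locally Lipschitz, then

$$\operatorname{Var}f(y)\le C_0\,\|\operatorname{Cov}(y)\|\,E|\nabla f(y)|^2, \tag{6.5}$$

where $C_0$ is absolute and $\|\cdot\|$ is the operator norm.

THEOREM 2. *Consider Proposal* 2 *with $K\ge m+2$. For every distribution $Q$, the equations for $(1-\varepsilon)P+\varepsilon Q$ have exactly one solution in each of the following cases.*

(i) *$P$ satisfies* (G), *$m\ge C$ and $\varepsilon\le1/(K+C)$, where $C=C(L)$.*

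(ii) *$P$ is log-concave, $m\ge C$ and $\varepsilon\le1/(K+1+C/m)$, where $C$ is absolute.*

PROOF. Every hyperplane has $P^*$-mass at most $\varepsilon<1-m/K$, so (E\*) holds. It suffices to verify (6.2) at every solution. We may then let $\varepsilon$ decrease to zero and apply Lemma 2 and Theorem 1.

Lemma 3 permits $\theta=C/m$. Also, by (6.1),

$$P(r<1)\ge(K-m-1)/K\ge\max\{\varepsilon,\ 1/(m+2)\}. \tag{6.6}$$

(i) Since $\varphi_2=K|p|^2$, Lemma 3(iv) permits $\gamma=c$. Let $w_0=\min(1,1/\rho)$. Parts (i) and (iii) of that lemma give $Ew\ge cw_0$ and $Ew^2\le Cw_0^2$. By (6.6), $Ew^2\ge\varepsilon$, so $E^*w^2\le2Ew^2$. Thus $\kappa\le C$, and (6.2) holds when $m$ and $\nu$ are large enough.

(ii) Here $z_0=1$, $Er^2=\rho^2$ and $\operatorname{Cov}(y)\le MM'\le C\rho^2I/m$. Apply (6.5) to $r$, and then to $(r-Er)^2$. For large $m$ this gives
$$Er\ge\rho/2,\qquad E(r-Er)^4\le C\rho^4/m^2 .$$
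If $\rho>4$, it follows that $P(r<1)\le C/m^2$, contrary to (6.6). Hence $\rho\le4$.

Now $Ew\ge c$. Since $w$ has Lipschitz constant 1, (6.5) gives $E^*(w-Ew)^2\le C/m+\varepsilon$. Therefore $1/\kappa\ge1-C/m$.

Given $A$, choose $\lambda$ so that $f(y)=y'By/r$ has mean zero. We have $|e'Bp|\le|f|$ and $|\nabla f|\le3|Be|$. Let $\beta_i$ be the eigenvalues of $B$. By (6.5) and Lemma 3,
$$E(e'Bp)^2\le\frac{C\rho^2}{m}\sum_i\beta_i^2\pi_i,\qquad E|Bp|^2\ge\frac{cm}{K}\sum_i\beta_i^2\pi_i .$$
Since $K\min(\rho^2,1)\le Cm$ and $\rho\le4$, we have $\rho^2\le Cm/K$. So we may take $\gamma=1-C/m$.

The right member of (6.2) is then at most $1/\nu+C/m$. Thus (6.2) holds when $\nu\ge1+C/m$ with a larger $C$. This finishes the proof.

The earlier bound of Klartag (2023), in place of (6.5), gives part (ii) with $C(\log m)/m$ in place of $C/m$. Equation (6.3) also yields an explicit statement in every dimension.

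THEOREM 3. *For Proposal* 2 *with $m\ge2$ and $K\ge6m$, every log-concave density has exactly one solution.*

PROOF. We use only that $P$ has a density and that every standardized linear function of $x$ has density at most 1. This persists when $P$ is mixed with the normal law having the same mean and covariance. By Lemma 2, it therefore suffices to prove regularity.

Otherwise (6.3) holds for some $(A,b)\ne0$, with $\varepsilon=0$. Take $b_0=b$. The left member of (6.3) is then $\langle W,W\rangle-\frac14\langle(1-w)b,(1-w)b\rangle$, where $W=Ap+\frac12(1+w)b$. Since $P(r\ge1)\le1/6$,

$$E|Ay+b|^2I(r<1)\le|b|^2/24. \tag{6.7}$$

In particular $b\ne0$, and we may take $|b|=1$.

Let $Z=b'(Ay+b)$ have mean $\mu$ and standard deviation $\sigma$. We have $EwZ=Ew$ and $\operatorname{Var}w/(Ew)^2\le1/Ew-1\le1/5$. Hence $|\mu-1|\le\sigma/\sqrt5$. The conditional mean of $Z$ given $r<1$ also differs from $\mu$ by at most $\sigma/\sqrt5$. If $\sigma>0$, the conditional density is at most $6/(5\sigma)$, so the conditional variance is at least $25\sigma^2/432$. Therefore
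$$E(Z^2\mid r<1)\ge(1-2\sigma/\sqrt5)_+^2+\frac{25\sigma^2}{432}\ge\frac{25/432}{25/432+4/5}>\frac1{15}.$$
The left member of (6.7) thus exceeds $1/18$, a contradiction.

**7. Sharpness of the radius.** Theorem 2(ii) would be false without the term $C/m$.

THEOREM 4. *Consider Proposal* 2 *with $m\ge2$ and $K>m$, and let $N$ be the standard normal law. For each $\varepsilon\in[1/(K+1),1)$ there is a distribution $Q$ with a density such that $(1-\varepsilon)N+\varepsilon Q$ has at least two solutions.*

PROOF. We first solve a degenerate system. Let $v$ be the first coordinate vector, and write $p=(p_1,p_\perp)$. For $a,s>0$, let $\mu$ be the law of $y=(-a,sx_2,\dots,sx_m)$ under $N$. It has support $H=\{y_1=-a\}$.

For fixed $s$, the variable $aw$ increases strictly from 0 to 1 with $a$. So there is a unique $a=a(s)$, continuous in $s$, such that
$$E_\mu(aw)^2+(1-1/K)E_\mu(aw)=1/K .$$
Put $\omega=E_\mu(aw)$. Since $w$ is not constant, Jensen's inequality gives $\omega<1/K$. The last equation says that $E_\mu p_1^2+\omega=(1+\omega)/K$. Hence
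$$\Delta(s)=E_\mu|p|^2+\omega-(1+\omega)m/K=E_\mu|p_\perp|^2-(1+\omega)(m-1)/K .$$
The last expression is negative for small $s$. The middle one is positive for large $s$, because $E_\mu|p|^2\to1$. Choose $s$ with $\Delta(s)=0$. Then $a<1$, since otherwise $|p|=1$ and $\Delta(s)>0$.

Let $g(p)=(p,\ pp'-I/K)$ and $\varepsilon_0=\omega/(1+\omega)$. Then $\varepsilon_0<1/(K+1)$. By symmetry in the last $m-1$ coordinates,

$$(1-\varepsilon_0)E_\mu g(p)+\varepsilon_0g(v)=0. \tag{7.1}$$

Let $Ty=y+(y_1+a)v$, a map which fixes $H$ pointwise. Put
$$\Phi(y)=\big(g(p(y)),\ g(p(Ty))\big),$$
and let $\mathcal K$ be the closed convex hull of the range of $\Phi$. It contains $(g(v),g(v))$, the limit of $\Phi$ along the positive first axis. By (7.1),
$$\Phi_0=-\frac{1-\varepsilon}{\varepsilon}E_\mu\Phi=\frac{\varepsilon_0}{\varepsilon}\big(g(v),g(v)\big)+\Big(1-\frac{\varepsilon_0}{\varepsilon}\Big)E_\mu\Phi\ \in\ \mathcal K .$$

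We claim that $\Phi_0$ is an interior point. Otherwise a supporting hyperplane gives polynomials $f_1,f_2$ of degree at most two, not both constant, such that
$$f_1(p(y))+f_2(p(Ty))\ge0\quad\text{for all }y .$$
Since $\varepsilon>\varepsilon_0$, equality holds on $H$. Now $p(H)$ contains the disc $\{p_1=-a,\ |p|<1\}$ and the zone $\{|p|=1,\ -a<p_1<0\}$. Because it vanishes on the disc, $f_1+f_2$ is $p_1+a$ times an affine function. That function vanishes on the zone, and so identically. Thus $f_1=-f_2$.

Consequently $F=f_2\circ p$ satisfies $F(Ty)\ge F(y)$, with equality on $H$. Differentiating in $y_1$ gives $\partial_1F=0$ at the points of $H$ where $r\ne1$. The points with $r<1$ show that $f_2=\alpha(p_1+a)^2+f_0(p_\perp)$ for some $\alpha$ and $f_0$. The points with $r>1$ show that
$$\partial_1f_2-p_1\,p'\nabla f_2=0\quad\text{on the zone}.$$
Letting $p_1\to0$ gives $\alpha=0$. Then $p_\perp'\nabla f_0=0$ on an open set, so $f_0$ is constant. This contradiction proves the claim.

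Let $\mu_\delta$ be the law of $(-a+\delta x_1,sx_2,\dots,sx_m)$ under $N$. For small $\delta>0$, the point $-(1-\varepsilon)\varepsilon^{-1}E_{\mu_\delta}\Phi$ is still interior to $\mathcal K$. The means of $\Phi$ under laws with densities form a convex set with closure $\mathcal K$, and this set therefore contains the interior of $\mathcal K$. So some $Q_1$ with a density satisfies
$$(1-\varepsilon)E_{\mu_\delta}\Phi+\varepsilon E_{Q_1}\Phi=0 .$$
Under $(1-\varepsilon)\mu_\delta+\varepsilon Q_1$, both $y$ and $Ty$ satisfy (2.3), and the corresponding scatter matrices differ. An affine map carries $\mu_\delta$ to $N$, which completes the proof.

Thus, for large $m$ and $K\ge m+2$, the supremum of the radii of gross-error neighborhoods of $N$ on which the solution is unique lies between
$$\frac1{K+1+C/m}\qquad\text{and}\qquad\frac1{K+1}.$$
The laws in Theorem 4 have densities, so Maronna's conjecture does not hold for all $P$ that vanish on hyperplanes.

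**8. Results for finite samples.** Let $P_n$ be the empirical distribution of $n$ independent observations from $P$. Maronna's existence theorem requires $n>mK/(K-m)$, which is of order $m^{3/2}$ for a fixed proportion of Winsorized points. For Proposal 2, a sample size proportional to $m$ gives both existence and uniqueness.

THEOREM 5. *There is $C=C(L)$ with the following property. Consider Proposal* 2 *with $m+C\le K\le Lm$. Let $P$ satisfy* (G), *and let $n\ge Cm$. With probability at least $1-2/m$, simultaneously for all $Q$ and all $\varepsilon\le1/(2K)$, the equations for $(1-\varepsilon)P_n+\varepsilon Q$ have exactly one solution.*

PROOF. The restrictions on $K$ force $m$ to be large. Let $T=|\zeta|/(m+1)^{1/2}$. Then $ET^2=1$, and $ET^{-8}\le10^4L$ as in Lemma 3(iii). Replace $\zeta$ by $\zeta/T$, which does not change $x$. Now $|\zeta|^2=m+1$, and for some $L_1=L_1(L)$ and all unit $a$,
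$$E(a'\zeta)^4\le L_1,\qquad P(|a'\zeta|\le s)\le L_1s^{1/3}.$$
The first bound comes from the Cauchy–Schwarz inequality. For the second, distinguish whether $T$ exceeds $s^{-1/3}$. In particular, $cI\le E\zeta\zeta'\le CI$.

Choose, in this order,
$$\alpha=\frac1{40L},\qquad R^2=\frac{3L_1}{\alpha},\qquad\delta=\min\Big(\frac{\alpha}{3R^2},\frac1{64L}\Big),\qquad s_1=(\delta/L_1)^3 .$$

We use two known bounds. Theorem 1 of Tikhomirov (2018), applied with fourth moments to $\zeta$ multiplied by a random sign, gives
$$\|E_{P_n}\zeta\zeta'-E\zeta\zeta'\|\le C(m/n)^{1/2}\log^4(n/m)$$
with probability at least $1-1/(m+1)$. The Vapnik–Chervonenkis bound (Vershynin, 2018, Section 8.3), together with the bounded differences inequality, gives $|P_n-P|\le C(m/n)^{1/2}$ on all slabs $\{|a'\zeta|\le s\}$, with probability at least $1-e^{-m}$. For $n\ge Cm$, these deviations are at most $\alpha/3$ and $\delta$ respectively.

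Fix a sample in general position for which both bounds hold. Let $\tilde P$ be any mixture of $P_n$ and $P$, with expectation $\tilde E$. For all unit $a$,

$$\tilde E(a'\zeta)^2\le C,\qquad\tilde P(|a'\zeta|\le s_1)\le2\delta,\qquad\tilde E\big((a'\zeta)^2-R^2\big)_+\le\alpha. \tag{8.1}$$

For the last bound, write the integrand as $(a'\zeta)^2-\min\{(a'\zeta)^2,R^2\}$. Its mean under $P$ is at most $\alpha/3$, and each of the two terms changes by at most $\alpha/3$ on passing to $P_n$.

The law $P^*=(1-\varepsilon)\tilde P+\varepsilon Q$ satisfies (E\*). Indeed, $n\ge K$, so a subspace of codimension $\ell$ has mass at most $(m-\ell+3/2)/K$. Consider a solution for $P^*$, with the notation of Section 4. By (8.1) and the note after Lemma 3, parts (i) and (ii) of that lemma, and (4.3), hold for $\tilde P$. We shall prove that

$$\tilde E(v'e)^2\le C\pi_v\quad\text{for all unit }v. \tag{8.2}$$

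Let $a_0$ be a unit vector with $Ma_0=0$, and let $\pi_*=\min_v\pi_v$ be attained at $v_*$. Put
$$\Omega_1=\{(a_0'\zeta)^2>m/2\},\qquad\Omega_2=\{Y\le s_1/\sqrt2\}.$$
For $m\ge4R^2$, (8.1) gives $\tilde P(\Omega_1)\le4\alpha/m$. By (4.2), $\tilde P(\Omega_2)\le4\delta$, and hence
$$\tilde E\zeta_v^2I(\Omega_2)\le\alpha+4\delta R^2\le3\alpha .$$
Outside $\Omega_1$ we have $Y^2\ge\pi_*m/2$.

Split the expectation of $(v_*'e)^2$ over $\Omega_1$, $\Omega_2\setminus\Omega_1$ and the remaining set. By (4.1),
$$\tilde E(v_*'e)^2\le\frac{4\alpha}m+\frac{6\alpha}m+C\pi_*=\frac1{4Lm}+C\pi_* .$$
On the other hand, (2.3) gives $\tilde E(v_*'e)^2\ge1/K-\varepsilon\ge1/(2Lm)$. Thus $\pi_*\ge c/m$, and so $Y\ge c$ outside $\Omega_1$. For every $v$ it follows that $\tilde E(v'e)^2\le4\alpha/m+C\pi_v\le C\pi_v$, which is (8.2).

Lemma 3(iv) now holds for $\tilde P$. So Lemma 4 applies with $\gamma=c$, $\theta=C/m$ and $\nu\ge K$, and the right member of (6.2) is at most $C/m$. By (6.1) and $w\le1$,
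$$1/\kappa\ge E^*w\ge(K-m)/(Lm).$$
Every solution is therefore regular once $K-m$ exceeds a constant depending only on $L$.

Starting from $(1-\varepsilon)P_n+\varepsilon Q$, first decrease $\varepsilon$ to zero, and then move along the segment from $P_n$ to $P$. By Lemma 2 the number of solutions does not change, and by Theorem 1 it equals one at $P$. The proof is complete.

## REFERENCES

BIZEUL, P., KLARTAG, B. and LEHEC, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

BORELL, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12** 239–252.

COUILLET, R., PASCAL, F. and SILVERSTEIN, J. W. (2015). The random matrix regime of Maronna's M-estimator with elliptically distributed samples. *J. Multivariate Anal.* **139** 56–78.

DUDLEY, R. M., SIDENKO, S. and WANG, Z. (2009). Differentiability of t-functionals of location and scatter. *Ann. Statist.* **37** 939–960.

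DÜMBGEN, L., PAULY, M. and SCHWEIZER, T. (2015). M-functionals of multivariate scatter. *Statist. Surv.* **9** 32–105.

FRANKS, C. and MOITRA, A. (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. arXiv:2002.00071.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

HUBER, P. J. (1981). *Robust Statistics.* Wiley, New York.

KENT, J. T. and TYLER, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* **19** 2102–2119.

KLARTAG, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. arXiv:2303.14938.

KOLTCHINSKII, V. and MENDELSON, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015** 12991–13008.

LOVÁSZ, L. and VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

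MARONNA, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* **4** 51–67.

ROMANOV, E., KUR, G. and NADLER, B. (2023). Tyler's and Maronna's M-estimators: non-asymptotic concentration results. arXiv:2206.10167.

TATSUOKA, K. S. and TYLER, D. E. (2000). On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. *Ann. Statist.* **28** 1219–1243.

TIKHOMIROV, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.* **2018** 6254–6289.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.
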